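\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}

\title{Covariate balancing with heavy-tailed measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Corrected entropy balancing estimates the average treatment effect on the treated from mismeasured covariates, provided that the errors have a moment generating function. We remove this requirement. We construct outcome-free, possibly negative, balancing weights for a class of errors that contains every infinitely divisible law with finite variance. The error law may be known or, if symmetric, estimated from two replicates. The estimator converges at rate $n^{-1/2+o(1)}$ under either a linear outcome model or a logistic propensity score model with a known bound below one on the score. It is root-$n$ asymptotically normal when a logarithmic integral of the error characteristic function is finite. For infinitely divisible errors and one measurement, this condition is sharp: under the logistic model with strict overlap, the worst-case rate is root-$n$ if and only if the integral is finite or the original exponential weights have finite variance. For independent Student $t$ errors with finite variance, that rate is $n^{-1/2}(\log n)^{\alpha+o(1)}$ with an explicit $\alpha$, and the proposed weights attain it.
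\end{abstract}

\section{Introduction}

Observational comparisons of two treatments require adjustment for confounders. Entropy balancing \citep{H12} does this by reweighting the controls until their covariate means match those of the treated. The resulting estimator of the average treatment effect on the treated (ATT) is consistent under either a logistic propensity score model or a linear outcome model \citep{ZP17}.

These guarantees fail when confounders are recorded with error. \citet{MLS13} and \citet{LM16} showed that weighting remains valid if the weights are conditionally unbiased for the ideal weights. \citet{DM20} estimated the propensity score by kernel deconvolution. The closest work to ours is that of \citet{WY24}, who introduced corrected entropy balancing (CEB). Their Theorems 5 and 6 state that CEB is root-$n$ asymptotically normal under the logistic model and consistent under either model.

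CEB is defined through the moment generating function (MGF) $M$ of the error. Its weights have finite variance only if $M(2\theta_0)<\infty$, where $\theta_0$ is the logistic coefficient. This excludes Student $t$ errors and, depending on $\theta_0$, lognormal, Pareto and Laplace errors. The versions of CEB based on replicates use exponential weights as well. In the simulations of \citet{WY24} with $t_3$ errors, none of the four corrections lowers the mean squared error of the uncorrected method by as much as 30\%.

This article makes two contributions. First, we obtain balance and double robustness without any exponential moment, and root-$n$ normality under a logarithmic integral condition (Theorems \ref{thm:bal} and \ref{thm:main}). Normality holds under either model, and with an estimated error law. Under the logistic model the root-$n$ result uses strict overlap, which we show cannot be dropped. Second, for infinitely divisible errors, we determine exactly when the root-$n$ rate is possible under strict overlap (Theorem \ref{thm:low}). For $t$ and logistic errors we also find the power of $\log n$ that is lost otherwise.

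The idea is that, under overlap, a weight needs to be unbiased for the odds only on a half-line. We extend the exponential function beyond that half-line by an outer function, a classical tool of the Szeg\H{o} and Paley--Wiener theory \citep{G07}. Other borrowed ingredients are ridge deconvolution \citep{HM07}, estimation of the error law from replicate differences \citep{DHM08}, linear calibration \citep{DS92}, and the Gaussian weight function of \citet{BT08}, which gives our preliminary estimator of $\theta_0$. Linear functionals in deconvolution were studied under smoothness conditions by \citet{BC09} and \citet{P17}. Here no smoothness of the covariate law is assumed, and under the logistic model the outcome regression is unrestricted.

Section \ref{s2} gives the setup. Section \ref{s3} describes the limits that heavy tails place on all estimators. Section \ref{s4} presents the correction, and Section \ref{s5} gives examples. All proofs are in the Supplementary Material at the end.

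\section{Notation and Preliminary}\label{s2}

\subsection{Covariate balancing framework}

Each of $n$ independent and identically distributed subjects has covariates $Z=(U^\top,X^\top)^\top\in\R^p$, a treatment $T\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, and outcome $Y=Y(T)$. The first coordinate of $U$ is the constant 1. Let $\pi(Z)=\Pr(T=1\mid Z)$. Throughout, $\{Y(0),Y(1)\}\perp T\mid Z$, $0<\pi(Z)<1$, the variables $Z,Y(0),Y(1)$ have finite second moments, and $E(ZZ^\top)$ is nonsingular. The target and its weighting estimator are
\[
\tau_0=E\{Y(1)-Y(0)\mid T=1\},\qquad \hat\tau=\bar Y^{trt}-\sum_{i:T_i=0}\hat w_iY_i ,
\]
where $\bar Y^{trt}$ is the mean over the $n_1$ treated subjects. The two working models are
\[
\text{(PS)}\quad \operatorname{logit}\pi(Z)=\theta_0^\top Z,\qquad\qquad \text{(OR)}\quad E\{Y(0)\mid Z\}=\beta_0^\top Z .
\]
\emph{Strict overlap} means that $\pi(Z)$ is bounded away from one.

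Write $\Pn$ for the sample mean, $\Gn=\sqrt n(\Pn-E)$, and $e_j$ for the unit vectors. A statistic is \emph{asymptotically linear} if it equals a constant plus $n^{-1/2}\Gn\xi+o_p(n^{-1/2})$ for a square integrable $\xi$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{Measurement error}

We observe $Z^*=Z+\epsilon$ in place of $Z$. The error is independent of $(T,Z,Y(0),Y(1))$, has mean zero and finite covariance $\Sigma$, and vanishes in the coordinates of $U$. For complex $\zeta$, put $M(\zeta)=E(e^{\zeta^\top\epsilon})$ and $\nabla M(\zeta)=E(\epsilon e^{\zeta^\top\epsilon})$ when these exist. They always exist for purely imaginary $\zeta$.

If the error law is known, set $\hat M=M$. Otherwise we assume that each subject's record contains a vector $D$ with the same law as $\epsilon$, and set $\hat M(\zeta)=\Pn e^{\zeta^\top D}$. The vector $D$ may depend on the rest of the record. For two replicates with independent, identically distributed, symmetric errors, take $Z^*$ to be their mean and $D$ to be half their difference.

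\subsection{Amplification factor}

Let $\gamma(dt)=dt/\{\pi(1+t^2)\}$ be the Cauchy law. For $a\in[0,1]$, put $s_t=a+\ii(1-a)t$ and
\begin{equation}\label{K}
K_n(a,\theta)=\exp\left[-\frac12\int\log\left\{|M(s_t\theta)|^2+n^{-1}\right\}\gamma(dt)\right].
\end{equation}
The number $a$ records how much exponential integrability is used. The main case is $a=0$, where \eqref{K} involves only the characteristic function. The factor increases with $n$ to a limit $K_\infty(a,\theta)$, and
\begin{equation}\label{Sz}
K_\infty(0,\theta)<\infty\iff\int\frac{\log|M(\ii t\theta)|}{1+t^2}\,dt>-\infty .
\end{equation}
This is Szeg\H{o}'s condition. If $\epsilon$ is infinitely divisible with Gaussian covariance $\Sigma_G$ and L\'evy measure $\Pi$, then
\begin{equation}\label{psi}
\psi(\omega):=-\log|M(\ii\omega)|=\tfrac12\omega^\top\Sigma_G\,\omega+\int(1-\cos\omega^\top x)\,\Pi(dx).
\end{equation}
Since $\int\cos(tx)\gamma(dt)=e^{-|x|}$, condition \eqref{Sz} then says that
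\begin{equation}\label{BV}
\theta^\top\Sigma_G\,\theta=0\quad\text{and}\quad\int\min(1,|\theta^\top x|)\,\Pi(dx)<\infty .
\end{equation}
It places no restriction on the tails.

\section{Impact of Heavy-Tailed Measurement Error}\label{s3}

Fix the error law and a vector $\theta_0$ whose slope part is nonzero. A \emph{design} is a law of $(T,Z)$ satisfying (PS) with this $\theta_0$. Given a design, let $\mathcal P$ consist of all models with that design and $|Y(0)|,|Y(1)|\le1$. In this section an estimator $\tilde\tau$ observes $(T_i,Z_i^*,Y_i)_{i\le n}$ and may know both the design and the error law. A rate $r_n$ is \emph{attainable} at the design if some estimator has $\tilde\tau-\tau_0=O_p(r_n)$ uniformly over $\mathcal P$.

For infinitely divisible errors, define
\[
\mathcal E(L)=\{x:1<\theta_0^\top x\le L,\ |x|\le |L|^{3/2}\},\qquad
\rho(L)=\left\{\int_{\mathcal E(L)}e^{2\theta_0^\top x}\,\Pi(dx)\right\}^{1/2}.
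\]

\begin{theorem}\label{thm:low}
(1) If $M(2a\theta_0)<\infty$, then the rate $n^{-1/2}K_n(a,\theta_0)$ is attainable at every design with strict overlap.

(2) Let $\epsilon$ be infinitely divisible. There is a design with $\pi(Z)\le1/2$ and $E(e^{c|Z|})<\infty$ at which, for each $\kappa\in(0,1)$, some $c_\kappa>0$ and all large $n$,
\[
\inf_{\tilde\tau}\sup_{\mathcal P}\Pr\left[|\tilde\tau-\tau_0|\ge c_\kappa n^{-1/2}\rho\{\kappa\log K_n(0,\theta_0)\}\right]\ge\frac14 .
\]
Consequently, the rate $n^{-1/2}$ is attainable at all designs with strict overlap if and only if
\[
M(2\theta_0)<\infty\qquad\text{or}\qquad K_\infty(0,\theta_0)<\infty .
\]

(3) Let $\epsilon$ be infinitely divisible with $M(2\theta_0)=\infty$. The rate $n^{-1/2}$ is not attainable at any design whose nonconstant covariates have a positive continuous density on $\R^{p-1}$.
\end{theorem}

Thus, for these errors, there are exactly two routes to the root-$n$ rate. CEB uses the first. By part (3), the second is unavailable without a condition on overlap. We next show how to use it when $\theta_0$ is unknown, while retaining balance and double robustness.

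\section{Covariate Balancing without Exponential Moments}\label{s4}

\subsection{Reproducing the odds on a half-line}

Fix $a\in[0,1]$ and $B\ge1$. Let $\hat\theta$ be a preliminary estimator, such as that of Section \ref{s44}. Put
\[
\hat v(\zeta)=\{|\hat M(\zeta)|^2+n^{-1}\}^{1/2},\qquad \hat R(\zeta)=\overline{\hat M(\zeta)}\big/\hat v(\zeta)^2,\qquad \hat f(t)=\log\hat v(s_t\hat\theta).
\]
For a real, even $f\in L^1(\gamma)$ that is bounded above, the associated outer function is
\[
O_f(s)=\exp\left\{\int\frac{1-\ii ts}{s-\ii t}f(t)\,\gamma(dt)\right\},\qquad \operatorname{Re}s>0 .
\]
Its boundary values $O_f(\ii t)$ have modulus $e^{f(t)}$. Define $\hat K=1/O_{\hat f}(1)=\exp(-\int\hat f\,d\gamma)$ and the complex measures
\begin{equation}\label{Q}
\mu(dt)=e^{-\ii Bt}\left(\frac2{1+\ii t}\right)^3\gamma(dt),\qquad \hat Q(dt)=e^B\hat K\,O_{\hat f}(\ii t)\,\mu(dt).
\end{equation}

\begin{lemma}\label{lem:rep}
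The function $\hat h(x)=\int e^{s_tx}\hat Q(dt)$ equals $e^x$ whenever $(1-a)x\le B$. Moreover, $|\hat Q|(dt)=e^B\hat K\,\hat v(s_t\hat\theta)\,|\mu|(dt)$.
\end{lemma}

The factor $\hat v$ in $|\hat Q|$ offsets the bound $|\hat R|\le1/\hat v$ at every frequency. The whole cost of deconvolution is therefore the single number $\hat K$.

\subsection{Construction of the weights}

The base weight of a control subject is
\begin{equation}\label{g}
g_i=\int\hat R(s_t\hat\theta)\exp(s_t\hat\theta^\top Z_i^*)\,\hat Q(dt).
\end{equation}
For $a=1$ it is proportional to $\exp(\hat\theta^\top Z_i^*)$, which is the CEB form. For $a=0$ it satisfies $|g_i|\le8e^B\hat K$, however large $Z_i^*$ is.

We now calibrate these weights. Let $V=(Y,Z^\top)^\top$ and $V^*=(Y,Z^{*\top})^\top$, and write $x^\circ=(0,x^\top)^\top$ for a $p$-vector $x$. Estimate $A_0(\zeta)=E\{(1-T)e^{\zeta^\top Z}\}$ and $A(\zeta)=E\{(1-T)Ve^{\zeta^\top Z}\}$ by
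\[
\hat A_0=\hat R\,\Pn\{(1-T)e^{\zeta^\top Z^*}\},\qquad
\hat A=\hat R\left[\Pn\{(1-T)V^*e^{\zeta^\top Z^*}\}-(\nabla\hat M)^\circ\hat A_0\right].
\]
Subscripts $Y$ and $Z$ select the blocks of such vectors. Put $\hat I=\int\hat A(s_t\hat\theta)\hat Q(dt)$. For a fixed $\delta>0$, let $H_i\in\R^p$ have entries $\operatorname{Im}\{\hat R(\ii\delta e_j)e^{\ii\delta Z_{ij}^*}\}$, and let $\hat G$ have columns $\operatorname{Im}\hat A_Z(\ii\delta e_j)$. The proposed weights are
\begin{equation}\label{w}
\hat w_i=n_1^{-1}\left[g_i+H_i^\top\hat G^{-1}\{\Pn(TZ^*)-\hat I_Z\}\right].
\end{equation}
They do not use the outcomes. They are real, because replacing $t$ by $-t$ conjugates each integrand.

\subsection{Balance, double robustness and asymptotic normality}

We use the following conditions.
\begin{itemize}
\item[(C1)] $\hat\theta$ is asymptotically linear with limit $\theta_*$, and $\theta_*=\theta_0$ under (PS).
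\item[(C2)] For some closed ball $\mathcal N$ centered at $\theta_*$ and $m(x)=\sup_{\theta\in\mathcal N}e^{a\theta^\top x}$, both $E\{(1-T)|V|^2m(Z)^2\}$ and $E\{(1+|\epsilon|^2)m(\epsilon)^2\}$ are finite.
\item[(C3)] $M(s_t\theta)\ne0$ and $|\nabla M(s_t\theta)|\le C(1+|t|)|M(s_t\theta)|$ for all $t\in\R$ and $\theta\in\mathcal N$.
\item[(C4)] Each $M(\ii\delta e_j)$ is nonzero, and the matrix $G$ with columns $E\{(1-T)Z\sin(\delta Z_j)\}$ is nonsingular.
\end{itemize}
Condition (C2) is automatic when $a=0$. Condition (C4) holds for all small $\delta$, since $G/\delta\to E\{(1-T)ZZ^\top\}$. Conditions (C1) and (C3) are verified in Proposition \ref{prop}. Under (C1)--(C4), the weights are well defined with probability tending to one. Write $K_n=K_n(a,\theta_*)$ for $n\le\infty$.

\begin{theorem}\label{thm:bal}
Assume (C1)--(C4). Whenever the weights \eqref{w} are defined, $\sum_{i:T_i=0}\hat w_iU_i=\bar U^{trt}$, so in particular they sum to one. Without either working model, the unobserved covariates satisfy
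\[
\sum_{i:T_i=0}\hat w_iX_i-\bar X^{trt}=O_p(n^{-1/2}K_n).
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Assume (C1)--(C4). In parts (1) and (2), suppose that either (OR) holds, or (PS) holds together with
\begin{equation}\label{OV}
(1-a)\operatorname{logit}\pi(Z)\le B-1\quad\text{almost surely}.
\end{equation}

(1) We have $\hat\tau-\tau_0=O_p(n^{-1/2}K_n)$, and $\log K_n=O(\sqrt{\log n})$.

(2) If $K_\infty<\infty$, then $\hat\tau$ is asymptotically linear, and $\sqrt n(\hat\tau-\tau_0)\xrightarrow{d}N(0,\sigma_\tau^2)$ for some $\sigma_\tau^2<\infty$.

(3) Take $a=0$ and $B=1+(\log n)^{2/3}$. If either (OR) holds, or (PS) holds with $\Pr(\theta_0^\top Z>x)\le Ce^{-cx^2}$ for $x>0$, then $\hat\tau-\tau_0=O_p(n^{-1/2}e^BK_n)=O_p(n^{-1/2+o(1)})$.
\end{theorem}

At $a=1$, condition \eqref{OV} is vacuous, and (C2) implies both (C3) and $K_\infty<\infty$. This is the light-tailed setting of \citet{WY24}. At $a=0$, only second moments are used, and \eqref{OV} is strict overlap with a known bound. Part (3) covers normal covariates, for which strict overlap fails.

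\subsection{A preliminary estimator}\label{s44}

Following the weighting idea of \citet{BT08}, damp the entropy balancing loss by a Gaussian function:
\[
\mathcal L(\theta)=E\left[e^{-|Z|^2/(2b^2)}\{(1-T)e^{\theta^\top Z}-T\theta^\top Z\}\right].
\]
With $k_\theta(\omega)=\{b^2/(2\pi)\}^{p/2}\exp\{b^2(\theta-\ii\omega)^\top(\theta-\ii\omega)/2\}$, estimate this loss by
\[
\hat{\mathcal L}(\theta)=\int_{\R^p}\hat R(\ii\omega)\,\Pn\left[e^{\ii\omega^\top Z^*}\{(1-T)k_\theta(\omega)+\ii b^2T\,\theta^\top\omega\,k_0(\omega)\}\right]d\omega .
\]

\begin{proposition}\label{prop}
Let $\epsilon$ be infinitely divisible, a scale mixture of a centered normal vector, or a finite sum of independent vectors of these kinds.

(1) Condition (C3) holds for $a=0$. For infinitely divisible errors, it follows from (C2) for every $a$.

(2) Let $b^2$ exceed the largest eigenvalue of $\Sigma$. Then $\mathcal L$ has a unique minimizer $\theta_*$. A minimizer of $\hat{\mathcal L}$ over a compact set with $\theta_*$ in its interior satisfies (C1).
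\end{proposition}

\section{Examples}\label{s5}

In this section the error coordinates are independent, centered, and of finite variance. Statements about optimal rates refer to the worst design with strict overlap, in the sense of Section \ref{s3}.

\subsection{Laplace, gamma, lognormal and Pareto errors}

The gamma, lognormal and Pareto laws are infinitely divisible. An infinitely divisible law on a half-line has no Gaussian part and satisfies $\int\min(1,|x|)\Pi(dx)<\infty$ \citep[Sections 8 and 24]{S99}. A Laplace variable is a difference of two independent gamma variables. Hence \eqref{BV} holds for all these errors and every $\theta$. Theorem \ref{thm:main}(2) with $a=0$ gives root-$n$ normality, whatever the error scale and the signs of the coefficients.

\subsection{Student $t$ errors}

Let $\epsilon_j/\sigma_j$ have a $t$ law with $\nu_j>2$ degrees of freedom in each error-prone coordinate. This law is infinitely divisible \citep{Gr76}. The Bessel formula for its characteristic function gives $-\log E(e^{\ii t\epsilon_j})=\sigma_j\sqrt{\nu_j}\,|t|+O\{\log(2+|t|)\}$. Substitution in \eqref{K} yields
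\[
K_n(0,\theta_0)\asymp(\log n)^\alpha,\qquad \alpha=\frac2\pi\sum_j\sigma_j\sqrt{\nu_j}\,|\theta_{0,j}| .
\]
Under (PS) and \eqref{OV}, our estimator therefore has error $O_p\{n^{-1/2}(\log n)^\alpha\}$. The same bound holds with two replicates and an unknown error law, since averaging does not change $\alpha$.

Suppose that $\alpha>0$. A regularly varying tail of an infinitely divisible law is asymptotically equivalent to the tail of its L\'evy measure \citep{HL06}. Hence, for each $\kappa<1$, the mass $\Pi\{x\in\mathcal E(L):\theta_0^\top x>\kappa L\}$ is eventually at least a negative power of $L$. It follows that $L^{-1}\log\rho(L)\to1$. By Theorem \ref{thm:low}(2), no rate $n^{-1/2}(\log n)^{\alpha'}$ with $\alpha'<\alpha$ is attainable.

\subsection{Logistic errors}

Intermediate values of $a$ are useful for exponential tails. Consider one error-prone covariate with coefficient $\theta_x$ and a logistic error of scale $\sigma$. Put $\lambda=\sigma|\theta_x|$, so that $M(s\theta_0)=\pi\lambda s/\sin(\pi\lambda s)$. Condition \eqref{Sz} fails for $\lambda>0$, so the root-$n$ rate is attainable exactly when $\lambda<1/2$.

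For $\lambda>1/2$, any $a<1/(2\lambda)$ is allowed in Theorem \ref{thm:low}(1), and $K_n(a,\theta_0)\asymp(\log n)^{2\lambda(1-a)}$. The L\'evy density is $\{|x|(e^{|x|/\sigma}-1)\}^{-1}$, so $L^{-1}\log\rho(L)\to1-1/(2\lambda)$. Letting $a\uparrow1/(2\lambda)$ and $\kappa\uparrow1$ shows that the optimal power of $\log n$ is $2\lambda-1$.

\section{Conclusion}

An error MGF is not needed for doubly robust covariate balancing. For infinitely divisible errors under strict overlap, once the exponential weights have infinite variance, the logarithmic integral \eqref{Sz} decides whether the root-$n$ rate survives.

Some questions remain. We give a rate but no limit law when $K_\infty=\infty$, and we do not claim efficiency when $K_\infty<\infty$. The lower bounds concern one measurement per subject. An unknown asymmetric error law requires a direct sample of errors. Finally, the weights can be negative, and their finite-sample performance has not been studied here.

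\appendix
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Outer functions and proof of Lemma \ref{lem:rep}}

We use three standard facts \citep[Chapters I--III]{G07}, stated for the right half-plane.
\begin{itemize}
\item[(F1)] A bounded analytic function $F$ has boundary values almost everywhere, and $F(1)=\int F(\ii t)\gamma(dt)$.
\item[(F2)] $O_f$ is bounded and analytic, is positive on $(0,\infty)$, and satisfies $O_f(\bar s)=\overline{O_f(s)}$. Also $\log|O_f(y+\ii t)|=\int f(t+yu)\gamma(du)$ for $y>0$, and $|O_f(\ii t)|=e^{f(t)}$ almost everywhere.
\item[(F3)] The phase $\phi_f(t)=O_f(\ii t)e^{-f(t)}$ is continuous in $f$, as a map from $L^1(\gamma)$ to convergence in $\gamma$-measure. This follows from Kolmogorov's weak-type inequality for conjugate functions.
\end{itemize}
If $x'=(1-a)x-B\le0$, then $F(s)=e^{sx'}\{2/(1+s)\}^3\hat KO_{\hat f}(s)$ is bounded and analytic. By (F1), $\hat h(x)=e^{ax+B}F(1)=e^x$. The formula for $|\hat Q|$ follows from (F2). \qed

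\subsection{Two auxiliary lemmas}

Assume (C1)--(C4). All terms involving $D$ are to be omitted when the error law is known. Define
\begin{align*}
W_\zeta&=\bigl((1-T)V^*e^{\zeta^\top Z^*},\ e^{\zeta^\top D},\ De^{\zeta^\top D}\bigr),\\
J&=(1-T)|V^*||Z^*|m(Z^*)+(|D|+|D|^2)m(D).
\end{align*}
By (C2) and the Cauchy--Schwarz inequality, $EJ<\infty$. For $\theta\in\mathcal N$ we have $E|W_{s_t\theta}|^2\le C$ and $|\partial_\theta W_{s_t\theta}|\le(1+|t|)J$.

Let $\Omega_n=\{|\hat\theta-\theta_*|\le r/\sqrt n,\ \Pn J\le1+EJ\}$. By choosing $r$ large, $\liminf\Pr(\Omega_n)$ can be made arbitrarily close to one. We therefore work on $\Omega_n$, and restrict expectations of sample quantities to this event. For large $n$, the mean value inequality gives
\begin{equation}\label{mv}
|\Gn W_{s_t\hat\theta}-\Gn W_{s_t\theta_*}|\le r\sup_{\theta\in\mathcal N}|(\Pn-E)\partial_\theta W_{s_t\theta}|\le C(1+|t|).
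\end{equation}
For fixed $t$, the middle term tends to zero by the uniform law of large numbers. Put $\Gamma(t)=1+|\Gn W_{s_t\hat\theta}|$. Then $E\Gamma(t)^2\le C(1+t^2)$. For each $t$, the sequence $\Gamma(t)^2$ is uniformly integrable, because $|\Gn W_{s_t\theta_*}|^2$ is. Since $\sqrt n\,\hat v\ge1$, (C3) gives, at $\zeta=s_t\hat\theta$,
\begin{equation}\label{Mv}
|M|\le\Gamma\hat v,\qquad|\nabla\hat M|\le C(1+|t|)\Gamma\hat v .
\end{equation}

We shall use dominated convergence in the following form. Suppose that, for each $t$, the variables $\xi_n(t)\ge0$ are uniformly integrable and tend to zero in probability. If $\sup_nE\xi_n(t)$ is integrable, then the integral of $\xi_n$ tends to zero in probability.

\begin{lemma}\label{lem:K}
Let $v_n=(|M|^2+n^{-1})^{1/2}$ and $f_n(t)=\log v_n(s_t\theta_*)$. Then $\int|\hat f-f_n|d\gamma=o_p(1)$, so $\hat K/K_n\to1$ in probability. Also $\log K_n=O(\sqrt{\log n})$.
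\end{lemma}

\begin{proof}
We have $|\hat v-v_n|\le|\hat M-M|$ and $\hat v,v_n\ge n^{-1/2}$. Thus $|\hat f(t)-\log v_n(s_t\hat\theta)|\le\log\Gamma(t)$. This difference tends to zero in probability for each $t$, since $M(s_t\theta_*)\neq0$. As $E\log\Gamma(t)\le C\log(2+|t|)$, its $\gamma$-integral is $o_p(1)$.

By (C3), $|\partial_\theta\log v_n(s_t\theta)|\le C(1+t^2)$ on $\mathcal N$. Hence
\[
|\log v_n(s_t\hat\theta)-f_n(t)|\le C\min\{n^{-1/2}(1+t^2),\log n\}.
\]
Splitting at $|t|=\sqrt{L/x}$ shows that $\int\min\{x(1+t^2),L\}\gamma(dt)\le C\sqrt{xL}$ for $x,L>0$. This proves the first claim. Integrating (C3) in $t$ gives $-\log|M(s_t\theta_*)|\le C(1+t^2)$. Since also $-f_n\le\frac12\log n$ and $K_n\ge K_1>0$, the same inequality proves the last claim.
\end{proof}

\begin{lemma}\label{lem:D}
Let $\Delta_n=\sqrt n\int(\hat A-A)(s_t\hat\theta)\hat Q(dt)$. Then $\Delta_n=O_p(e^BK_n)$, also when $B$ depends on $n$. If $B$ is fixed and $K_\infty<\infty$, then $\Delta_n=\Gn\chi+o_p(1)$ for a square integrable $\chi$, and $\hat I$ converges in probability to a constant.
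\end{lemma}

\begin{proof}
We have $\hat R\hat M=1-1/(n\hat v^2)$ and $E\{(1-T)V^*e^{\zeta^\top Z^*}\}=MA+(\nabla M)^\circ A_0$. These give the identities
\begin{align}
\hat A_0-A_0={}&\hat R\bigl[(\Pn-E)\{(1-T)e^{\zeta^\top Z^*}\}-(\hat M-M)A_0\bigr]-A_0/(n\hat v^2),\label{id0}\\
\hat A-A={}&\hat R\bigl[(\Pn-E)\{(1-T)V^*e^{\zeta^\top Z^*}\}-(\hat M-M)A\nonumber\\
&\quad-(\nabla\hat M-\nabla M)^\circ A_0-(\nabla\hat M)^\circ(\hat A_0-A_0)\bigr]-A/(n\hat v^2).\label{id1}
\end{align}
Evaluate them at $\zeta=s_t\hat\theta$, where $A$ and $A_0$ are bounded by (C2). The first gives $\sqrt n\,\hat v|\hat A_0-A_0|\le C\Gamma$. The second and \eqref{Mv} then show that $\Xi_n(t)=\sqrt n\,\{\hat v(\hat A-A)\}(s_t\hat\theta)$ satisfies
\[
|\Xi_n(t)|\le C(1+|t|)\Gamma(t)^2,\qquad E|\Xi_n(t)|\le C(1+|t|)^3 .
\]
The last bound is $|\mu|$-integrable, and $|\mu|$ does not depend on $B$. Since $\Delta_n=e^B\hat K\int\Xi_n\phi_{\hat f}\,d\mu$, the first claim follows.

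For fixed $t$, equations \eqref{mv}, \eqref{id0} and \eqref{id1} give $\Xi_n(t)=\Gn\chi_t+o_p(1)$. Here, with all functions evaluated at $\zeta=s_t\theta_*$,
\[
\chi_t=\frac{|M|}{M}\Bigl[(1-T)V^*e^{\zeta^\top Z^*}-(A+A_0D^\circ)e^{\zeta^\top D}-\frac{(\nabla M)^\circ}{M}\bigl\{(1-T)e^{\zeta^\top Z^*}-A_0e^{\zeta^\top D}\bigr\}\Bigr].
\]
By (C2) and (C3), $E|\chi_t|^2\le C(1+t^2)$. Dominated convergence yields $\int|\Xi_n-\Gn\chi_t|\,d|\mu|=o_p(1)$.

Now let $K_\infty<\infty$ and $f(t)=\log|M(s_t\theta_*)|$. By Lemma \ref{lem:K} and monotone convergence, $\hat f\to f$ in $L^1(\gamma)$ in probability. By (F3), $\int|\phi_{\hat f}-\phi_f|^2d|\mu|=o_p(1)$. As $\int|\Gn\chi_t|^2d|\mu|=O_p(1)$, the Cauchy--Schwarz inequality gives the expansion with $\chi=e^BK_\infty\int\chi_t\phi_f(t)\mu(dt)$. This function is square integrable by Minkowski's inequality. Finally,
\[
\hat I=e^B\hat K\int(A\hat v)(s_t\hat\theta)\phi_{\hat f}(t)\mu(dt)+n^{-1/2}\Delta_n .
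\]
This converges by bounded convergence, because $\sup_t\hat v(s_t\hat\theta)\le1+\hat M(a\hat\theta)=O_p(1)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:bal} and \ref{thm:main}}

\emph{Algebra.} In the coordinates of $Y$ and $U$, the vector $(\nabla\hat M)^\circ$ vanishes. So for a coordinate $j$ of $U$, the mean $\Pn\{(1-T)gZ_j\}$ is the $j$th entry of $\hat I_Z$, and $\Pn\{(1-T)Z_jH^\top\}$ is the $j$th row of $\hat G$. Substitution in \eqref{w} proves exact balance of $U$. The same calculation for $Y$ gives
\begin{equation}\label{tau}
\frac{n_1}{n}\hat\tau=(1,-\hat\beta^\top)\{\Pn(TV^*)-\hat I\},\qquad
\hat\beta=(\hat G^\top)^{-1}\bigl(\operatorname{Im}\hat A_Y(\ii\delta e_j)\bigr)_{j\le p}.
\end{equation}
By (C4) and the delta method, $\hat G\to G$ in probability and $\hat\beta$ is asymptotically linear. This needs only second moments. Under (OR) we have $A_Y=\beta_0^\top A_Z$, so the limit of $\hat\beta$ is $\beta_0$.

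Put $\pi_1=\Pr(T=1)$. By Fubini's theorem, $\hat I=I_n+n^{-1/2}\Delta_n$, where
\[
I_n=E\{(1-T)V\hat h(\hat\theta^\top Z)\}
\]
and the expectation is over a new subject with the sample held fixed. Lemmas \ref{lem:rep} and \ref{lem:K} give, uniformly in $Z$,
\begin{equation}\label{hb}
|\hat h(\hat\theta^\top Z)|\le O_p(e^BK_n)\,m(Z).
\end{equation}

\emph{The outcome model.} Under (OR), $(1,-\beta_0^\top)I_n=0$. Thus \eqref{tau} equals
\[
\Pn\{T(Y-\beta_0^\top Z^*)\}-n^{-1/2}(1,-\beta_0^\top)\Delta_n-(\hat\beta-\beta_0)^\top\{\Pn(TZ^*)-\hat I_Z\}.
\]
The first term has mean $\pi_1\tau_0$. The other two are $O_p(n^{-1/2}e^BK_n)$ by Lemma \ref{lem:D} and \eqref{hb}. If $B$ is fixed and $K_\infty<\infty$, Lemma \ref{lem:D} shows that all three terms are asymptotically linear. Division by $n_1/n$ proves Theorem \ref{thm:main} under (OR).

The weights do not depend on the outcome. We may therefore apply this result with $Y(0)=Y(1)=X_j$, for which (OR) and (C2) hold and $\tau_0=0$. This completes the proof of Theorem \ref{thm:bal}.

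\emph{The propensity score model.} Put $S=\theta_0^\top Z$, $\eta=(\hat\theta-\theta_0)^\top Z$, and $\varrho=\hat h(S+\eta)-e^S(1+\eta)$. Suppose that $(1-a)S\le B-1$, so that $e^S\le e^Bm(Z)$. If $|\eta|\le1$, Lemma \ref{lem:rep} gives $|\varrho|\le e^S\eta^2$. If $|\eta|>1$, we use \eqref{hb}. In both cases,
\[
|\varrho|\le O_p(e^BK_n)\,m(Z)\,|\eta|\min(1,|\eta|).
\]
Since $E\{(1-T)|V||Z|m(Z)\}<\infty$, dominated convergence shows that this region contributes $o_p(n^{-1/2}e^BK_n)$ to $E\{(1-T)|V||\varrho|\}$.

Let $V(0)=(Y(0),Z^\top)^\top$. Under \eqref{OV}, ignorability and the identity $\{1-\pi(Z)\}e^S=\pi(Z)$ now give
\[
I_n=E\{TV(0)\}+E\{TV(0)Z^\top\}(\hat\theta-\theta_0)+o_p(n^{-1/2}K_n).
\]
Therefore $\Pn(TV^*)-\hat I=(\pi_1\tau_0,0^\top)^\top+O_p(n^{-1/2}K_n)$, and this vector is asymptotically linear if $K_\infty<\infty$. Parts (1) and (2) follow from \eqref{tau}.

For part (3), it remains to treat the region $S>B-1$. There \eqref{hb} gives $|\varrho|\le e^S\{O_p(K_n)+|\eta|\}$. By the Cauchy--Schwarz inequality, its contribution is at most
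\[
O_p(K_n)\Pr(S>B-1)^{1/2}+O_p(n^{-1/2})=O_p(n^{-1/2}K_n).
\]
The preceding argument then gives the rate $n^{-1/2}e^BK_n$. \qed

\subsection{Proof of Proposition \ref{prop}}

(1) For an infinitely divisible law with finite covariance, the L\'evy--Khintchine formula bounds the Hessian of the log characteristic function by the trace of the covariance. Apply this to the law of $\epsilon$ tilted by $e^{a\theta^\top x}$. That law is infinitely divisible, and by (C2) its mean and covariance are bounded over $\mathcal N$. This proves (C3). Also, \eqref{psi} gives
\begin{equation}\label{glow}
|M(\ii\omega)|\ge\exp(-\omega^\top\Sigma\omega/2).
\end{equation}
For a normal scale mixture, $M(\ii\omega)=E\exp(-\xi\,\omega^\top\Sigma\omega/2)$ with $\xi\ge0$ and $E\xi=1$. Jensen's inequality gives \eqref{glow}. The inequality $E(\xi e^{-x\xi})\le E(e^{-x\xi})$ for $x\geq0$ gives (C3) at $a=0$. Both properties pass to independent sums.

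(2) The Hessian of $\mathcal L$ is positive definite. Along a ray with direction $u$, the loss grows exponentially if $\Pr(u^\top Z>0)>0$. Otherwise it grows linearly, because $\pi(Z)>0$ and $\Pr(u^\top Z<0)>0$. So there is a unique minimizer. Under (PS), the gradient vanishes at $\theta_0$.

Since $\int e^{\ii\omega^\top z}k_\theta(\omega)d\omega=e^{\theta^\top z-|z|^2/(2b^2)}$, the function $\hat{\mathcal L}$ arises from the Fourier representation of $\mathcal L$ on replacing $E(Ne^{\ii\omega^\top Z})$ by $\hat R\,\Pn(Ne^{\ii\omega^\top Z^*})$, for $N=T$ and $N=1-T$. Let $\Gamma'=1+|\Gn Ne^{\ii\omega^\top Z^*}|+|\Gn e^{\ii\omega^\top D}|$, whose fourth moments are bounded. As in \eqref{Mv} and \eqref{id0}, $\sqrt n$ times the replacement error is at most $C\Gamma'^2/|M(\ii\omega)|$. For fixed $\omega$, the error is asymptotically linear, with influence function bounded by $C/|M(\ii\omega)|$.

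By \eqref{glow} and the choice of $b$, the kernels in $\hat{\mathcal L}$ and their first two $\theta$-derivatives, divided by $|M(\ii\omega)|$, have an integrable envelope on compact sets of $\theta$. Thus $\hat{\mathcal L}$ and these derivatives converge uniformly in probability. By dominated convergence, $\nabla\hat{\mathcal L}(\theta_*)$ is asymptotically linear with limit zero. Consistency of $\hat\theta$ follows, and a Taylor expansion of $\nabla\hat{\mathcal L}(\hat\theta)=0$ gives (C1). \qed

\subsection{Proof of Theorem \ref{thm:low}}

\emph{Part (1).} Use \eqref{g} with $\hat\theta=\theta_0$, $\hat M=M$, and a constant $B\ge1$ that bounds $\theta_0^\top Z$ from above. Write $K_n=K_n(a,\theta_0)$. Lemma \ref{lem:rep} and the identity $\hat RM=1-1/(n\hat v^2)$ give
\[
|g_i|\le CK_ne^{a\theta_0^\top\epsilon_i},\qquad
|E(g_i\mid T_i,Z_i,Y_i)-e^{\theta_0^\top Z_i}|\le CK_nn^{-1/2}.
\]
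Chebyshev's inequality now proves the claim for $\bar Y^{trt}-n_1^{-1}\sum_{T_i=0}g_iY_i$.

\medskip
For the lower bounds, drop the constant coordinate and make an affine change of variables. We may then take $Z\in\R^d$, with $d=p-1$, and log odds $Z_1$. Write $z=(z_1,z_\perp)$, $z_1^+=\max(z_1,0)$ and $K_n=K_n(0,\theta_0)$. Points of the transformed set $\mathcal E(L)$ satisfy $1<x_1\le L$ and $|x|\le CL^{3/2}$. Let $F$ be the error law. The bound in part (2) is trivial when $\rho$ vanishes, so assume that it does not. Constants may depend on $\kappa$.

\emph{Step 1: two models.} Let $q$ be the control covariate density, and let $\varphi$ be a real function with $|\varphi|\le q$. Take $Y(1)=0$ and $Y(0)\in\{-1,1\}$, with $E\{Y(0)\mid Z\}$ equal to $0$ in one model and to $(\varphi/q)(Z)$ in the other. The two ATTs differ by a fixed nonzero multiple of $\int e^{z_1}\varphi$. The chi-squared divergence for one observation is at most
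\[
\mathcal D(\varphi)=\int\frac{(\varphi*F)^2}{q*F}\,dz .
\]
If $n\mathcal D(\varphi)\le1/2$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. In one of the models, any estimator then errs by at least half the difference of the ATTs with probability at least $1/4$.

For part (2), take $q(z)\propto e^{-|z|}1(z_1\le0)$ and $\Pr(T=j,Z\in dz)\propto e^{jz_1}q(z)dz$ for $j=0,1$. This design has the stated properties. We shall build perturbations on $\{z_1\le0\}$ that, once the error is added, resemble mass placed at points with $z_1>0$.

\emph{Step 2: small jumps.} Write $F=F_1*F_2$, where $F_2$ is compound Poisson with L\'evy measure $\Pi_2=\Pi|_{\{|x|>1/8\}}$. The MGF $M_1$ of $F_1$ is entire, and $\log M_1(y)\le C(1+|y|^2)e^{|y|/8}$ for real $y$. Put $\eta=1-\sqrt\kappa$. On the ball $|x|\le\eta/(8+|y|)$ we have $e^{y^\top x}\ge1-\eta$, and the complement of this ball has $\Pi$-mass at most $C(1+|y|^2)$. Hence
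\begin{align*}
-\log\frac{|M_1(y+\ii\omega)|}{M_1(y)}
&=\tfrac12\omega^\top\Sigma_G\,\omega+\int_{|x|\le1/8}e^{y^\top x}(1-\cos\omega^\top x)\Pi(dx)\\
&\ge(1-\eta)\psi(\omega)-C(1+|y|^2).
\end{align*}
Let $\psi_1(t)=\psi(te_1)$. By \eqref{psi}, $\sqrt\psi$ is even and subadditive, and $\psi(\omega)\le C|\omega|^2$. Thus $\psi(\omega)\ge(1-\eta)\psi_1(\omega_1)-C|\omega_\perp|^2$. For some constant $C_0$, we conclude that
\begin{equation}\label{M1}
|M_1(y+\ii\omega)|\le\exp\{C(1+|y|^2)e^{|y|/8}-\kappa\psi_1(\omega_1)+C_0|\omega_\perp|^2\}.
\end{equation}

\emph{Step 3: a perturbation that mimics the point $\ell e_1$.} By \eqref{K},
\begin{equation}\label{Kb}
\log K_n\le\int\min(\psi_1,\tfrac12\log n)\,d\gamma\le C\sqrt{\log n}.
\end{equation}
So for each $\ell\in[0,\kappa\log K_n]$ there is a least $h\in[0,\frac\kappa2\log n]$ such that $f=\min(\kappa\psi_1,h)$ has $\int f\,d\gamma=\ell$. This $h$ is monotone in $\ell$, hence measurable. All constants below are uniform in $\ell$.

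Let $\Lambda(y)=\log O_f(y)$. For $y\ge1$, (F2) and $0\le f(t)\le Ct^2$ give
\begin{equation}\label{Lam}
0\le y\ell-\Lambda(y)=\frac y\pi\int\frac{(y^2-1)f(t)}{(1+t^2)(y^2+t^2)}dt\le Cy^2 .
\end{equation}
Formula \eqref{psi} implies $\psi_1(t+u)+\psi_1(t-u)\le2\psi_1(t)+2\psi_1(u)$. The function $f$ inherits this inequality, since $\min(\cdot,h)$ is increasing, concave and subadditive on $[0,\infty)$. By (F2) and the symmetry of $\gamma$,
\[
\log|O_f(y+\ii t)|\le f(t)+\Lambda(y)\le\kappa\psi_1(t)+y\ell\qquad(y\ge1).
\]
Also $|O_f|\le e^h\le n^{\kappa/2}$. For $\operatorname{Re}\zeta_1>-3$, define
\[
\Phi_\ell(\zeta)=e^{-3\ell}O_f(\zeta_1+3)(\zeta_1+3)^{-2}\exp\{(C_0+1)\zeta_\perp^\top\zeta_\perp\}.
\]
For $y\in\R^d$ with $y_1\ge-2$, the preceding bounds give
\begin{equation}\label{Phi}
|\Phi_\ell(y+\ii\omega)|\le\frac{\min\{n^{\kappa/2},\,e^{y_1\ell+\kappa\psi_1(\omega_1)}\}}{1+\omega_1^2}\,e^{(C_0+1)(|y_\perp|^2-|\omega_\perp|^2)} .
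\end{equation}
By Cauchy's theorem, the real function
\[
u_\ell(z)=(2\pi)^{-d}\int e^{-(y+\ii\omega)^\top z}\Phi_\ell(y+\ii\omega)\,d\omega
\]
does not depend on the choice of such $y$. Letting $y_1\to\infty$ shows that it vanishes for $z_1>0$. Taking $y=2z/|z|$ (and $y=0$ at $z=0$), and then using Fourier inversion and \eqref{Lam}, we obtain
\begin{equation}\label{u}
|u_\ell(z)|\le Cn^{\kappa/2}e^{-2|z|}1(z_1\le0),\qquad
\int e^{z_1}u_\ell(z)\,dz=\frac{e^{\Lambda(4)-3\ell}}{16}\ge ce^\ell .
\end{equation}

The convolution $u_\ell*F_1$ has the same integral representation, with $\Phi_\ell M_1$ in place of $\Phi_\ell$. The terms $\kappa\psi_1$ in \eqref{M1} and \eqref{Phi} cancel, so
\[
|(u_\ell*F_1)(z+\ell e_1)|\le C\exp\{-y^\top z+C(1+|y|^2)e^{|y|/8}\}.
\]
Choose $y=2z/|z|+3\log(1+z_1^+)e_1$. The second term in the exponent is then at most $C(1+z_1^+)^{1/2}$. Therefore
\begin{equation}\label{bump}
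|(u_\ell*F_1)(z+\ell e_1)|\le C\exp\{-2|z|-2z_1^+\log(1+z_1^+)\}.
\end{equation}

\emph{Step 4: domination by large jumps.} Fix a bounded set $\mathcal S\subset\{x_1>1\}$ with $\Pi(\mathcal S)>0$, and let $F_3$ be compound Poisson with L\'evy measure $\Pi|_{\mathcal S}$. Fix $R>0$ with $F_1(|x|\le R)>0$, and put $k=\lceil z_1^++R\rceil$. With probability at least $c^k/k!$, the $F_1$ variable has norm at most $R$ and the $F_3$ variable has exactly $k$ jumps. Their sum $w$ then satisfies $w_1\ge z_1$ and $|w|\le Ck$. Hence $(q*F_1*F_3)(z)\ge ce^{-|z|-Ck}/k!$. Comparison with \eqref{bump} gives
\begin{equation}\label{dom}
|(u_\ell*F_1)(z)|\le C(q*F_1*F_3)(z-\ell e_1).
\end{equation}

\emph{Step 5: superposition.} Put $L=\kappa\log K_n$ and $r(x)=e^{x_1}1\{x\in\mathcal E(L)\}/\rho(L)$. Then $\int r^2d\Pi=1$ and $\int r\,d\Pi\le\Pi_2(\R^d)^{1/2}$. For a small constant $c_1>0$, define
\[
\varphi(z)=c_1n^{-1/2}\int u_{x_1}\{z-(0,x_\perp)\}\,r(x)\,\Pi(dx).
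\]
By \eqref{Kb} and \eqref{u}, for large $n$,
\[
|\varphi|\le Cn^{(\kappa-1)/2}e^{C(\log n)^{3/4}}q\le q,\qquad
\int e^{z_1}\varphi\ge c\,c_1n^{-1/2}\rho(L).
\]
By \eqref{dom}, $|\varphi*F|\le Cc_1n^{-1/2}\tilde q$, where $\tilde q=q*F*F_3*(r\Pi)$.

It remains to bound $\int\tilde q^2/(q*F)$. Realize $Z^*\sim q*F$ as a $q*F_1$ variable plus the sum of the points of an independent Poisson process $\mathcal X$ with intensity $\Pi_2$. Put
\[
\Psi=\sum_{x\in\mathcal X}r(x)\,2^{(\mathcal X-\delta_x)(\mathcal S)}e^{-\Pi(\mathcal S)},
\]
where $\delta_x$ is the unit mass at $x$. The Mecke formula \citep[Chapter 4]{LP17} states that
\[
E\sum_{x\in\mathcal X}\xi(x,\mathcal X-\delta_x)=\int E\,\xi(x,\mathcal X)\,\Pi_2(dx)
\]
for measurable $\xi\ge0$. Moreover, $2^{\mathcal X(\mathcal S)}e^{-\Pi(\mathcal S)}$ is the likelihood ratio that doubles the intensity on $\mathcal S$. Together these facts show that $E\{\Psi1(Z^*\in dz)\}=\tilde q(z)dz$. Thus $\tilde q/(q*F)=E(\Psi\mid Z^*=\cdot)$, and
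\[
\int\frac{\tilde q^2}{q*F}\le E\Psi^2\le E\Bigl[4^{\mathcal X(\mathcal S)}\Bigl\{\sum_{x\in\mathcal X}r(x)\Bigr\}^2\Bigr]
\le e^{3\Pi(\mathcal S)}\{4+16\,\Pi_2(\R^d)\}.
\]
The last step is the change of measure that quadruples the intensity on $\mathcal S$. Hence $n\mathcal D(\varphi)\le Cc_1^2\le1/2$ for small $c_1$, and Step 1 proves the lower bound.

We have $M(2\theta_0)<\infty$ if and only if $\int_{|x|>1}e^{2x_1}\Pi(dx)<\infty$ \citep[Theorem 25.17]{S99}. This holds if and only if $\rho$ is bounded. If both $M(2\theta_0)$ and $K_\infty(0,\theta_0)$ are infinite, then $\rho(\kappa\log K_n)\to\infty$, and the root-$n$ rate is not attainable. Conversely, if one of them is finite, part (1) with $a=1$ or $a=0$ gives that rate. This proves part (2).

\emph{Part (3).} Now the control density $q$ is positive and continuous. Fix $L$ with $\rho(L)>0$, define $r$ as above, and let $q_0(z)=q(z)1(|z|\le1)$. Take $\varphi=c_1n^{-1/2}q_0*(r\Pi)$. The function $q_0*(r\Pi)$ is bounded and has compact support, so $|\varphi|\le q$ for large $n$. Also $\int e^{z_1}\varphi=c\,c_1n^{-1/2}\rho(L)$. The argument of Step 5 with $\Psi=\sum_{x\in\mathcal X}r(x)$ gives $n\mathcal D(\varphi)\le c_1^2\{1+\Pi_2(\R^d)\}$. The constants do not depend on $L$, and $\rho(L)\to\infty$ as $L\to\infty$. Step 1 therefore excludes the root-$n$ rate. \qed

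\end{document}
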